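# A SHORT PROOF OF MATZKIN'S CONSISTENCY THEOREM FOR THE THRESHOLD-CROSSING MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of Matzkin's (1988) theorem that nonparametric maximum likelihood is strongly consistent in the binary threshold-crossing model. As in her paper, the distribution function of the error is strictly increasing, and the index belongs to a compact, normalized set of continuous functions whose values are absolutely continuously distributed. Compactness is either in the supremum metric or, for monotone functions of discrete and continuous regressors with a joint density, in a weighted $L^1$ metric. The proof writes the sample log-likelihood as an expectation over one resampled observation and applies Fatou's lemma. Two of the original assumptions on the regressors are dropped. The same proof covers the binary choice model when the utility difference is absolutely continuously distributed. An example shows that requiring this of each utility separately is not enough.

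## 1. INTRODUCTION

In a threshold-crossing model, a binary outcome equals one with probability $F^*(h^*(r))$. Here $r$ is observed, $h^*$ is an index function, and $F^*$ is the distribution function of an unobserved error. Cosslett (1983) proved that maximum likelihood is consistent when $h^*$ is parametric and $F^*$ is not. Matzkin (1988, 1992) removed the parametric structure from $h^*$ as well. Her main result is the strong consistency of the estimator of the pair $(h^*,F^*)$, under the conditions listed in Sections 3 and 5 below.

Matzkin's proof follows Wald (1949). It takes suprema of the likelihood over balls in the parameter space, proves that they are measurable and integrable, passes to the limit in their expectations, and extracts a finite cover. It uses six lemmas of her own, two of Cosslett's, and three results of Wald's. Streamlined versions of Wald's method, such as van der Vaart (1998, Theorem 5.14) and Chen (2017), retain the suprema and the cover.

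Other general methods require a law of large numbers for a whole class of functions. Hess (1996) proves one in the sense of epi-convergence, van de Geer (1993) uses entropy conditions, and van der Vaart and Wellner (2000) use Glivenko–Cantelli preservation theorems. Yan (2024) uses uniform convergence to treat a sieve least squares estimator in an additive version of Matzkin's model.

The proof given here needs no suprema over balls, no covering, and no uniform law of large numbers. The average log-likelihood is the expected log-likelihood of one observation drawn at random from the sample. The draws for different sample sizes can be arranged to converge to a draw from the population. Fatou's lemma then shows that any limit of the estimators fits the population at least as well as the truth, so it is the truth. The only analytic step is a squeeze for monotone functions, used once for the index and once for the distribution function.

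The general devices are known. Cuesta and Matrán (1986, 1988) applied Skorokhod's representation to empirical distributions to prove strong laws, including the consistency of $k$-means. Dümbgen, Samworth, and Schuhmacher (2011) combined it with Fatou's lemma for the log-concave likelihood. The resulting inequality is the Fatou lemma for varying measures of Serfozo (1982) and Feinberg, Kasyanov, and Zadoianchuk (2014). Helly selection along a fixed sample sequence is familiar from interval censoring (Groeneboom and Wellner (1992)). Our contribution is to reduce Matzkin's theorem to these devices and the squeeze. Our identification proof is a condensed form of hers.

Section 2 describes the models, Section 3 states the identification results, and Section 4 defines the estimator. Section 5 states the consistency results, and Section 6 concludes. The proofs are in Appendices A and B. Appendix C, on which the proofs do not depend, gives two counterexamples that explain how we read two of the original hypotheses. The numbering of theorems and assumptions follows Matzkin (1988), and our comments on wording refer to that version only.

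## 2. THE MODELS

**The binary threshold-crossing model.** We observe independent copies $(y^i,r^i)$, $i=1,2,\dots$, of $(y,r)$, where
$$y=1[h^*(r)-\eta\ge 0].$$
The vector $r$ takes values in a Borel set $T\subset\mathbb R^K$ and has distribution $G$. The error $\eta$ is independent of $r$ and has distribution function $F^*$. Thus $\Pr(y=1\mid r)=F^*(h^*(r))$. The set of candidates for $h^*$ is denoted by $W$.

**The binary choice model.** Here $r=(s,z_1,z_2)$ and $T=S\times Z^2$. The set $W$ consists of utility functions $V(j,s,z)$, where $j\in\{1,2\}$ labels the alternative. A utility function need not depend on $j$ or on $s$. Put
$$V_j(r)=V(j,s,z_j),\qquad h_V=V_1-V_2 .$$
The data follow the threshold-crossing model with $h^*=h_{V^*}$.

Throughout, "increasing" means nondecreasing, and vectors are ordered coordinatewise.

## 3. IDENTIFICATION

Primed assumptions and W.4 refer to the binary choice model.

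*Assumptions on $W$:*

- **W.1 [W.1′].** Every member of $W$ is real-valued and continuous.
- **W.2 [W.2′].** $h^*\in W$ [$V^*\in W$].
- **W.3.** The members of $W$ coincide on some set $\bar T\subset T$, which they map onto $\mathbb R$.
- **W.3′.** The functions $V(2,\cdot,\cdot)$, $V\in W$, coincide on some set $\bar T\subset S\times Z$, which they map onto $\mathbb R$.
- **W.4.** There is $\bar z\in Z$ with $V(1,s,\bar z)=0$ for all $s\in S$ and $V\in W$.

*Assumptions on the candidates for $F^*$:*

- **Γ.1.** $\Gamma$ consists of all increasing functions from $\mathbb R$ to $[0,1]$.
- **Γ.2–Γ.3.** $F^*$ is a strictly increasing member of $\Gamma$.

*Assumption on $G$:*

- **G.1 [G.1′].** Every nonempty relatively open subset of $T$ has positive probability.

Matzkin also allows the support of $F^*$ to be a proper interval. The remark in Appendix A covers that case.

**THEOREM 1:** *In the threshold-crossing model, assume W.1–W.3, Γ.1–Γ.3, and G.1. If $(h,F)\in W\times\Gamma$ and $F\circ h=F^*\circ h^*$ $G$-almost everywhere, then $h=h^*$, and $F=F^*$ outside a countable set.*

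**THEOREM 2:** *In the binary choice model, assume W.1′–W.3′, W.4, Γ.1–Γ.3, and G.1′. If $(V,F)\in W\times\Gamma$ and $F\circ h_V=F^*\circ h_{V^*}$ $G$-almost everywhere, then $V=V^*$, and $F=F^*$ outside a countable set.*

We do not use Matzkin's Assumption G.2, which gives one regressor a conditional Lebesgue density. For an additive index and continuous distribution functions, Yan (2024) already observed that a support condition suffices for identification.

## 4. ESTIMATION

Let $\ell(1,p)=\log p$ and $\ell(0,p)=\log(1-p)$. These are continuous maps from $[0,1]$ to $[-\infty,0]$. The average log-likelihood is
$$L_N(h,F)=\frac1N\sum_{i=1}^N \ell\big(y^i,F(h(r^i))\big).$$
The estimator $(\hat h_N,\hat F_N)$ is any maximizer of $L_N$ over $W\times\Gamma$. In the binary choice model, $(\hat V_N,\hat F_N)$ is any maximizer of $L_N(h_V,F)$.

Maximizers exist. For fixed $h$, the attainable vectors of fitted probabilities form the compact set of $p\in[0,1]^N$ such that $p_i\le p_k$ whenever $h(r^i)\le h(r^k)$. Only finitely many such sets arise as $h$ varies.

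## 5. CONSISTENCY

The metrics are
$$d_\Gamma(F,F')=\int|F(t)-F'(t)|\,e^{-|t|}\,dt,$$
$$d_W(h,h')=\int|h(r)-h'(r)|\,e^{-\|r\|}\,dG(r),\qquad d'_W(h,h')=\sup_T|h-h'| .$$
By W.1 and G.1, the supremum equals the essential supremum used by Matzkin. In the binary choice model,
$$d_W(V,V')=\sum_{j=1}^2\int|V_j-V'_j|\,e^{-\|(s,z_j)\|}\,dG,\qquad d'_W(V,V')=\max_j\sup_T|V_j-V'_j| .$$

*Further assumptions on $W$ (W.5, W.5′, and W.7 apply to both models):*

- **W.5.** $(W,d_W)$ is compact.
- **W.5′.** $(W,d'_W)$ is compact.
- **W.6.** For each $h\in W$, the random variable $h(r)$ has a Lebesgue density.
- **W.6′.** For each $V\in W$, the random variable $h_V(r)$ has a Lebesgue density.
- **W.7.** Each $h\in W$ [each $V(j,\cdot,\cdot)$ with $V\in W$] is increasing.

Matzkin's description of the model also gives $r$ a density, while allowing discrete coordinates. We record this as follows.

- **G.0.** The coordinates of $r$ split into a discrete group, with countably many values, and a continuous group, which has a Lebesgue density conditional on the discrete group. Either group may be empty.

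The main results are the next two theorems. Neither uses G.2 or Matzkin's Assumption G.3, which requires $\int g|\log g|<\infty$ for the density $g$ of $r$. The exceptional null set does not depend on which maximizers are chosen.

**THEOREM 3:** *In the threshold-crossing model, assume W.1–W.3, W.5–W.7, Γ.1–Γ.3, G.0, and G.1. Then, almost surely,*
$$d_W(\hat h_N,h^*)\to0\quad\text{and}\quad d_\Gamma(\hat F_N,F^*)\to0 .$$

**THEOREM 4:** *In the threshold-crossing model, assume W.1–W.3, W.5′, W.6, Γ.1–Γ.3, and G.1. Then, almost surely,*
$$d'_W(\hat h_N,h^*)\to0\quad\text{and}\quad d_\Gamma(\hat F_N,F^*)\to0 .$$

Their counterparts for binary choice follow from the same proof.

**THEOREM 5:** *In the binary choice model, assume W.1′–W.3′, W.4, W.5, W.6′, W.7, Γ.1–Γ.3, G.0, and G.1′. Then, almost surely, $d_W(\hat V_N,V^*)\to0$ and $d_\Gamma(\hat F_N,F^*)\to0$.*

**THEOREM 6:** *In the binary choice model, assume W.1′–W.3′, W.4, W.5′, W.6′, Γ.1–Γ.3, and G.1′. Then, almost surely, $d'_W(\hat V_N,V^*)\to0$ and $d_\Gamma(\hat F_N,F^*)\to0$.*

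Two of the hypotheses call for comment.

First, Matzkin does not name the reference measure for the density of $r$. Assumption G.0 takes it to be a product of Lebesgue and counting measures, and the remark in Appendix B extends the proof to every product of σ-finite measures on the line. With a completely arbitrary reference measure, Theorem 3 would be false (Example C.1).

Second, our W.6′ departs from the original. Matzkin states it for the value of $V$, and says that it is enough to check the two alternatives separately. Under that reading, Theorems 5 and 6, whose proofs she omits, are false (Example C.2). We therefore impose the condition on the utility difference. Theorems 3 and 4 are not affected.

## 6. SUMMARY

Under Matzkin's assumptions for the threshold-crossing model, strong consistency follows from a coupling of the data, a monotone squeeze, and Fatou's lemma. Compactness serves only to extract a subsequence, and Assumptions G.2 and G.3 play no role. The argument extends to binary choice when the absolute continuity condition is placed on the utility difference.

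## APPENDIX A

**PROOF OF THEOREM 1:** The set $B$ on which $F\circ h=F^*\circ h^*$ is dense in $T$, by G.1. Let $t$ be a continuity point of both $F$ and $F^*$; this excludes only countably many $t$. By W.3, there is $\bar r$ with $h(\bar r)=h^*(\bar r)=t$. Letting $r\to\bar r$ within $B$ gives $F(t)=F^*(t)$.

If $h(r)<h^*(r)$ at some $r\in B$, take such a $t$ strictly between the two values. Then
$$F(h(r))\le F(t)=F^*(t)<F^*(h^*(r)),$$
which contradicts $r\in B$. The case $h(r)>h^*(r)$ is symmetric. Hence $h=h^*$ on $B$, and by continuity on $T$. Q.E.D.

**PROOF OF THEOREM 2:** By W.4, $h_V(s,\bar z,z_2)=-V(2,s,z_2)$. By W.3′, the functions $h_V$ therefore satisfy W.3. Theorem 1 gives the assertion about $F$, and also $h_V=h_{V^*}$ on $T$. Setting $z_1=\bar z$ gives $V_2=V_2^*$, and then $V_1=V_1^*$. Q.E.D.

**REMARK:** Suppose that $F^*$ is strictly increasing only on an interval $I\supset h^*(T)$, that the values in W.3 are only required to cover $I$, and that $d_\Gamma$ integrates over $I$. The first paragraph of the proof of Theorem 1 applies to $t\in I$. The second applies whenever $h^*(r)$ is interior to $I$ or $h(r)\in I$, because $t$ can then be chosen in $I$. Under W.6 the first alternative holds almost everywhere, so Theorems 3 and 4 hold with the same proof.

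## APPENDIX B

Besides the strong law of large numbers and elementary integration theory, we use three textbook facts. None of them involves the set $W$ or the likelihood.

- *Skorokhod's representation* (Billingsley (1995, Theorem 29.6)). If distributions $P_N$ on $\mathbb R^d$ converge weakly to $P$, then some probability space carries random vectors with distributions $P_N$ that converge almost surely to a random vector with distribution $P$.
- *Helly's selection theorem.* Every sequence in $\Gamma$ has a subsequence that converges at every point to a member of $\Gamma$.
- *Continuity of translation.* If $g\in L^1(\mathbb R^d)$, then $\int|g(x+a)-g(x)|\,dx\to0$ as $a\to0$.

The discrete coordinates below are those of G.0. When G.0 is not assumed, no coordinate is treated as discrete.

**LEMMA 1 (coupling):** *For almost every sequence of observations, there are random vectors $(Y_N,X_N)$ and $(Y,X)$ on an auxiliary probability space such that:*

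*(i) $(Y_N,X_N)$ has the empirical distribution of the first $N$ observations, and $(Y,X)$ has the distribution of $(y,r)$;*

*(ii) almost surely, $(Y_N,X_N)\to(Y,X)$, and $Y_N$ and the discrete coordinates of $X_N$ are eventually constant.*

**PROOF:** Encode $y$ and the discrete coordinates of $r$ by a single integer. By the strong law, almost surely the empirical distribution functions of the encoded observations converge to the population distribution function at all rational points, and hence weakly. Apply Skorokhod's representation and decode. A convergent sequence of integers is eventually constant. Q.E.D.

**LEMMA 2 (squeeze):** *Let $\xi_N$ and $\xi$ be random vectors in a Borel set $A\subset\mathbb R^d$, where $\xi$ has a density in the sense of G.0. Let $\varphi_N,\varphi:A\to\mathbb R$ be Borel functions, with each $\varphi_N$ increasing. Suppose that, almost surely,*

*(i) $\xi_N\to\xi$, and the discrete coordinates of $\xi_N$ are eventually constant;*

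*(ii) $\varphi_N(\xi)\to\varphi(\xi)$, and $\varphi$ is continuous at $\xi$.*

*Then $\varphi_N(\xi_N)\to\varphi(\xi)$ almost surely. The density is not needed if $A=\mathbb R^d$ and $\varphi_N\to\varphi$ everywhere.*

**PROOF:** Let $D=\{a\in A:\varphi_N(a)\to\varphi(a)\}$, so that $\Pr(\xi\in D)=1$. Let $e$ be the vector with zeros in the discrete coordinates and ones elsewhere. By continuity of translation, the distributions of $\xi\pm e/m$ tend to that of $\xi$ in total variation as $m\to\infty$. The probability that both points lie in $D$ thus tends to one. Hence, almost surely, both lie in $D$ for infinitely many $m$. (If $D=\mathbb R^d$, this is automatic.) For each such $m$ and all large $N$,
$$\varphi_N(\xi-e/m)\le\varphi_N(\xi_N)\le\varphi_N(\xi+e/m).$$
Let $N\to\infty$, and then let $m\to\infty$ through these values. Q.E.D.

**PROOF OF THEOREMS 3 AND 4:** For $q\in[0,1]$, the function $p\mapsto q\log p+(1-q)\log(1-p)$, with $0\log0=0$, has its unique maximum at $p=q$. The maximum is at least $-\log2$. Put
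$$L(h,F)=\mathrm E\,\ell\big(y,F(h(r))\big).$$
Conditioning on $r$ shows that $L(h^*,F^*)$ is finite and that
$$L(h,F)\ge L(h^*,F^*)\quad\Longrightarrow\quad F\circ h=F^*\circ h^*\quad G\text{-a.e.}\tag{B.1}$$

Fix a sequence of observations for which Lemma 1 holds and $L_N(h^*,F^*)\to L(h^*,F^*)$. Almost every sequence qualifies. The estimators are now nonrandom, and all probability statements refer to the auxiliary space.

*Step 1: Take limits.* By compactness and Helly's theorem, every subsequence has a further subsequence along which $\hat h_N\to h\in W$ in the relevant metric and $\hat F_N\to F\in\Gamma$ pointwise. Since $d_W$ is an $L^1$ metric with a positive weight, we may also assume that $\hat h_N\to h$ $G$-almost everywhere. The limits below are along this subsequence.

*Step 2: Squeeze.* We have
$$\hat h_N(X_N)\to h(X)\quad\text{a.s.}\tag{B.2}$$
In Theorem 3 this is Lemma 2. In Theorem 4 it follows from uniform convergence and the continuity of $h$. By W.6, $h(X)$ almost surely avoids the countably many discontinuities of $F$. Lemma 2, applied on the line with $\xi_N=\hat h_N(X_N)$ and $\varphi_N=\hat F_N$, gives
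$$\hat F_N(\hat h_N(X_N))\to F(h(X))\quad\text{a.s.}\tag{B.3}$$

*Step 3: Apply Fatou's lemma.* Since $\ell\le0$ and $Y_N=Y$ eventually,
$$
\begin{aligned}
L(h^*,F^*)=\lim L_N(h^*,F^*)
&\le\limsup L_N(\hat h_N,\hat F_N)\\
&=\limsup \mathrm E\,\ell\big(Y_N,\hat F_N(\hat h_N(X_N))\big)\\
&\le \mathrm E\,\ell\big(Y,F(h(X))\big)=L(h,F).
\end{aligned}\tag{B.4}
$$

By (B.1) and Theorem 1, $h=h^*$, and $F=F^*$ outside a countable set. Dominated convergence gives $d_\Gamma(\hat F_N,F^*)\to0$. Every subsequence of the estimators thus has a further subsequence converging to $(h^*,F^*)$, so the whole sequence converges. Q.E.D.

**PROOF OF THEOREMS 5 AND 6:** Repeat the proof with $\hat h_N=h_{\hat V_N}$. In Step 1, arrange that $\hat V_N\to V\in W$ and that $\hat V_{N,j}\to V_j$ $G$-almost everywhere for $j=1,2$. The argument for (B.2) gives $\hat V_{N,j}(X_N)\to V_j(X)$ almost surely, and subtraction gives (B.2) with $h=h_V$. Continue with W.6′ in place of W.6 and Theorem 2 in place of Theorem 1. Q.E.D.

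**REMARK:** Assumption G.0 may be replaced by the existence of a density with respect to any product of σ-finite measures on the line. Replace the factors by equivalent probability measures, let $g$ be the resulting density, and let $Q$ apply their quantile functions coordinatewise. If $u$ has Lebesgue density $g\circ Q$ on $(0,1)^K$, then $Q(u)$ has distribution $G$. After enlarging the probability space, we may therefore write $r^i=Q(u^i)$, with the pairs $(y^i,u^i)$ independent and identically distributed. The map $Q$ is increasing and almost everywhere continuous. Applying Lemma 1 to these pairs and Lemma 2 to $\hat h_N\circ Q$ [$\hat V_{N,j}\circ Q$] gives (B.2), which is the only place where G.0 was needed.

## APPENDIX C

In both examples, $F^*$ is the standard normal distribution function.

**EXAMPLE C.1 (an arbitrary reference measure is not enough in Theorem 3):** Let $r=(x,u,-u)$, where $x$ is standard normal and $u$ is independent of $x$ and uniform on $[0,1]$. Let $T$ be the support of $r$. Then $r$ has a density with respect to the measure $dx\,du$ on $T$, and G.1–G.3 hold.

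Let $\Phi_m$ be the set of $m^2$-Lipschitz functions $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\int|\phi|\le1/m$. Put
$$W=\Big\{x+\phi(u):\phi\in\bigcup_{m\ge1}\Phi_m\Big\},\qquad h^*(r)=x .$$
Each $\Phi_m$ is compact by the Arzelà–Ascoli theorem, and these sets shrink to $0$ in $L^1$. Hence W.5 holds. Two points of $T$ are comparable only if they have the same $u$, so W.7 holds. Assumption W.3 holds with $\bar T=\{u=0\}$, and W.1, W.2, and W.6 are clear.

Almost surely the $u^i$ are distinct and lie in $(0,1)$. Given $N$, take $H>\max_{i\le N}|x^i|$. Let $\phi$ be a sum of tents with slopes $\pm m^2$, the tent at $u^i$ having signed height $(2y^i-1)H$. For large $m$, the tents are disjoint, avoid $0$, and have total area $NH^2/m^2\le1/m$. The pair $\hat h_N=x+\phi(u)$, $\hat F_N(t)=1[t\ge0]$ then has likelihood one. It is a maximizer for every $N$, and $\hat F_N$ does not converge to $F^*$.

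**EXAMPLE C.2 (separate densities for the two utilities are not enough in Theorems 5 and 6):** Let $S=[1,2]$ and $Z=\mathbb R$. Let $s,z_1,z_2$ be independent, with $s$ uniform and each $z_j$ normal with mean $5/2$ and standard deviation $1/4$. The event $C=\{z_1,z_2\in[2,3]\}$ has probability greater than $3/4$.

Let $\Phi$ consist of the maps $\phi:S\to S$ with $\phi(s)\le s$ and with all difference quotients in $[1/2,3/2]$. Put
$$v(s,z)=\min(s,z)+\max(z-3,0),$$
$$V^\phi(1,s,z)=v(\phi(s),z),\qquad V^\phi(2,s,z)=v(s,z).$$
Let $W=\{V^\phi:\phi\in\Phi\}$, and let $V^*$ correspond to the identity map.

By the Arzelà–Ascoli theorem, $W$ is compact in both metrics. Assumptions W.1′–W.3′, W.4 (with $\bar z=0$), and W.7 hold, as do G.0 and all of Matzkin's conditions on the regressors. Each utility equals one of $z_j$, $\psi(s)$, and $\psi(s)+z_j-3$, where $\psi$ is $\phi$ or the identity. Each utility therefore has a Lebesgue density. On $C$, however, $h_{V^\phi}=\phi(s)-s$ and $h^*=0$.

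Given a sample, subtract small disjoint tents with slopes $\pm1/2$ from the identity, so that $\phi(s^i)<s^i$ when $y^i=0$ and $\phi(s^i)=s^i$ when $y^i=1$. Take
$$F(t)=\tfrac12F^*(t)+\tfrac12\,1[t\ge0].$$
Each observed outcome in $C$ now receives probability at least $3/4$, against $1/2$ under the truth. Every other observed outcome receives, in the limit as the tents shrink, at least half of its true probability. Hence, almost surely,
$$\liminf_N\ \max_{W\times\Gamma}L_N\ \ge\ L(h^*,F^*)+\tfrac34\log\tfrac32-\tfrac14\log2\ >\ L(h^*,F^*).\tag{C.1}$$

Fix a sequence of observations satisfying Lemma 1 and (C.1), and suppose that the estimators converge to $(V^*,F^*)$ in either metric. Along a subsequence, $\hat V_N\to V^*$ uniformly and $\hat F_N\to F^*$ pointwise. Since $F^*$ is continuous, the last sentence of Lemma 2 gives (B.3). Fatou's lemma, as in (B.4), then bounds the upper limit of the maximized likelihood along this subsequence by $L(h^*,F^*)$. This contradicts (C.1). Almost surely, therefore, no sequence of maximizers is consistent.
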